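# Which Convex Cones are Infinity Cones? A Short Proof of a Theorem of Ernst and Volle

Claude

*Autonomous unpublished manuscript*

In this article we give a short proof of Ernst and Volle's description of the convex cones which consist of the directions of all the half-lines lying in some convex set. In finite dimension these are the closed convex cones. In denumerable dimension they are the unions of ascending sequences of closed finite-dimensional convex cones. When the dimension is at least that of the continuum, they are all the convex cones. The transfinite construction of the original proof is replaced by the fact that a sum of positive multiples of monic polynomials cannot vanish. Under the Continuum Hypothesis, which the original proof uses, the third case covers every uncountable dimension; we show that this hypothesis cannot be dropped.

*Keywords:* Infinity cone, recession analysis, directed cover, Continuum Hypothesis

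*2020 Mathematics Subject Classification:* 52A05, 46N10, 03E50

## 1. Statement of the problem

If a closed convex set contains a half-line, then it contains the half-line of the same direction issuing from any of its points. This observation goes back to Steinitz [7], and the theory of recession cones rests on it (see [6, Section 8]). Without closedness, the admissible directions may change from point to point. One therefore attaches to a non-empty convex subset $C$ of a real vector space $X$ its *infinity cone*
$$\mathcal I(C)=\{v\in X:\ x+\mathbb R_+v\subset C\ \text{ for some } x\in C\}.$$
Ernst and Volle [3] studied the following problem.

(P) *Which convex cones $V\subset X$ are of the form $\mathcal I(C)$, with $C$ a convex subset of $X$?*

The choice $C=V$ does not always work. For instance, the infinity cone to $\{(0,0)\}\cup\{(x,y)\in\mathbb R^2: y>0\}$ is the whole closed upper half-plane.

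The answer given in [3, Theorem 4.1] depends on the dimension of $X$. When it is finite, $V$ must be closed. When it is denumerable, $V$ must be an ascending union of a sequence of closed finite-dimensional convex cones. Both conditions are also sufficient, and in uncountable dimension no condition is needed. This last assertion is obtained with the help of the Continuum Hypothesis (CH), which is invoked in the proofs of [3, Propositions 2.2 and 2.7], although not in the statement of the theorem.

The proof in [3], the only one we know of, covers $V$ by finite-dimensional cones, translates them, and takes the convex hull of the translates. Its difficult step is to choose translations which create no unwanted half-line. This is done by endowing a Hamel basis with an initial well-ordering, building an injection by transfinite induction, and analysing successors and finite order intervals [3, Lemmas 3.6–3.8]. The argument also relies on spreading covers, on Klee envelopes, and on a formula from [2] for the infinity cone to a convex cone.

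We keep the plan of covering and translating, but need none of these tools. We view $X$ as a direct sum of copies of $\mathbb R[t]$, with one copy assigned to each cone, and translate each cone by monomials of high degree. All non-zero components then become monic, so nothing cancels in a convex combination, and a point of the convex hull shows by its support which cones may have contributed to it.

Two earlier ideas lie behind this device. The use of positive coordinates placed above those of the set to be translated comes from [3, formula (30) and Lemma 3.8]. The polynomials with positive leading coefficient form the standard example of a ubiquitous convex set, a notion due to Klee [4] (see also [1, Section 4]).

Section 2 gives a necessary condition for $V$ to be an infinity cone, and Section 3 shows that it is sufficient. The theorem of Ernst and Volle is deduced in Section 4 (Theorem 4.1). That section ends with a complement, not needed for the proof: the assertion about all uncountable dimensions is equivalent to CH (Proposition 4.2).

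We work in ZFC and write $\mathfrak c$ for the cardinal number of $\mathbb R$. Convex cones contain the null vector. A set is *finite-dimensional* if it lies in a finite-dimensional subspace, and topological terms then refer to the Euclidean topology of that subspace. From convex analysis we use only two textbook facts.

(F1) *A non-empty finite-dimensional convex set $D$ has a relative interior point $z$, and $(1-\lambda)z+\lambda y\in D$ whenever $y\in\operatorname{cl}D$ and $0\le\lambda<1$* [6, Theorems 6.1 and 6.2].

(F2) *The convex cone generated by finitely many vectors is closed* [6, Theorem 19.1].

A convex set is *linearly closed* if it contains the endpoints of every open segment lying in it. By (F1), a finite-dimensional convex set is linearly closed if and only if it is closed.

## 2. Directed covers

The necessary condition comes from cutting a convex set by finite-dimensional subspaces. The first lemma is classical (compare [6, Theorem 8.2 and Corollary 8.3.1]).

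**Lemma 2.1.** *If $D$ is a non-empty finite-dimensional convex set, then $\mathcal I(D)$ is a closed finite-dimensional convex cone.*

**Proof of Lemma 2.1.** Take $z$ as in (F1). The set
$$K=\{v:\ z+\mathbb R_+v\subset\operatorname{cl}D\}=\bigcap_{r>0}r^{-1}(\operatorname{cl}D-z)$$
is a closed finite-dimensional convex cone. If $v\in K$ and $r\ge0$, then $z+rv$ is the midpoint of $z$ and $z+2rv\in\operatorname{cl}D$, so it lies in $D$. Thus $K\subset\mathcal I(D)$. Conversely, if $x+\mathbb R_+v\subset D$, then
$$z+rv=\lim_{\varepsilon\downarrow0}\Big((1-\varepsilon)z+\varepsilon\big(x+\tfrac r\varepsilon v\big)\Big)\in\operatorname{cl}D\qquad\forall\, r\ge0,$$
so $v\in K$. □

**Definition 2.2.** A *directed cover* of a convex cone $V$ is a family $(V_j)_{j\in J}$ of closed finite-dimensional convex cones whose union is $V$, and such that any finitely many members are contained in a single member.

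**Proposition 2.3.** *Let $C$ be a non-empty convex subset of an infinite-dimensional space $X$. Then $\mathcal I(C)$ has a directed cover $(V_j)_{j\in J}$ with $\operatorname{card}J=\dim X$.*

**Proof of Proposition 2.3.** Fix $x_0\in C$, and let $J$ be the set of finite subsets of a Hamel basis of $X$, so that $\operatorname{card}J=\dim X$. For $j\in J$, let $X_j$ be the span of $j\cup\{x_0\}$, and put $V_j=\mathcal I(C\cap X_j)$. By Lemma 2.1 these are closed finite-dimensional convex cones, and they increase with $j$. Their union is $\mathcal I(C)$, because every half-line lies in some $X_j$. □

## 3. A theorem on translates of finite-dimensional sets

For convex sets, the next statement is [3, Theorem 3.5], the difficult step mentioned in Section 1. We prove it from scratch.

**Theorem 3.1.** *Let $X$ be infinite-dimensional, and let $(A_j)_{j\in J}$ be finite-dimensional subsets of $X$, with $\operatorname{card}J\le\dim X$. There are vectors $(a_j)_{j\in J}$ such that every finite-dimensional subset $D$ of $\operatorname{co}\bigcup_{j\in J}(a_j+A_j)$ lies in $\operatorname{co}\bigcup_{j\in F}(a_j+A_j)$ for some finite set $F\subset J$.*

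**Proof of Theorem 3.1.** Choose a set $H\supset J$ with $\operatorname{card}H=\dim X$. Since $\aleph_0\cdot\dim X=\dim X$, we may assume that
$$X=\bigoplus_{h\in H}\mathbb R[t].$$
A vector $x$ is thus a family $(x_h)_{h\in H}$ of polynomials, all but finitely many of which are zero. If $A\subset X$ is finite-dimensional, it lies in the span of finitely many vectors. Hence the set
$$\operatorname{supp}A=\{h\in H:\ x_h\ne0\ \text{ for some } x\in A\}$$
is finite, and the components of the vectors of $A$ have bounded degrees.

For $j\in J$, pick a positive integer $n_j$ greater than the degrees of all the components of the vectors of $A_j$, and define $a_j$ by
$$(a_j)_h=\begin{cases}t^{n_j}&\text{if } h\in\{j\}\cup\operatorname{supp}A_j,\\ 0&\text{otherwise.}\end{cases}$$
Then, for every $y\in a_j+A_j$,
$$\text{each component of } y \text{ is zero or monic, and } y_j \text{ is monic.}\tag{1}$$

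Let $x\in D$, and write it as a convex combination
$$x=\lambda_1y^1+\dots+\lambda_my^m,\qquad \lambda_i>0,\quad y^i\in a_{j_i}+A_{j_i}.$$
By (1), each of the components $x_{j_1},\dots,x_{j_m}$ is a non-empty sum of positive multiples of monic polynomials. Such a sum is not zero, since its terms of highest degree have positive coefficients. So $j_1,\dots,j_m$ all belong to the finite set $F=J\cap\operatorname{supp}D$, which does not depend on $x$. □

The converse of Proposition 2.3 now follows.

**Proposition 3.2.** *Let $X$ be infinite-dimensional, and let the convex cone $V\subset X$ have a directed cover $(V_j)_{j\in J}$ with $\operatorname{card}J\le\dim X$. Then $V=\mathcal I(C)$ for some convex set $C\subset X$.*

**Proof of Proposition 3.2.** Apply Theorem 3.1 with $A_j=V_j$, and set
$$C=\operatorname{co}\bigcup_{j\in J}(a_j+V_j).$$
If $v\in V_j$, then $a_j+\mathbb R_+v\subset C$. Hence $V\subset\mathcal I(C)$.

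Conversely, suppose that $x+\mathbb R_+v\subset C$. Let $F$ be the finite set which Theorem 3.1 provides for this half-line, and choose $k\in J$ with $V_j\subset V_k$ for all $j\in F$. Then
$$x+\mathbb R_+v\subset Q+V_k,\qquad\text{where } Q=\operatorname{co}\{a_j:\ j\in F\}.$$
So for each $r>0$ there is $q_r\in Q$ with $v+(x-q_r)/r\in V_k$. All these vectors lie in one finite-dimensional subspace, in which $Q$ is bounded and $V_k$ is closed. Letting $r\to+\infty$ gives $v\in V_k\subset V$. □

## 4. The main result

By Propositions 2.3 and 3.2, a convex cone in an infinite-dimensional space $X$ is an infinity cone exactly when it has a directed cover with at most $\dim X$ members. It remains to see what this means in each dimension.

**Theorem 4.1.** *Let $V$ be a convex cone in a real vector space $X$.*

*i) If $\dim X\ge\mathfrak c$, then $V$ is the infinity cone to a convex subset of $X$. In particular, under CH this holds whenever $\dim X$ is uncountable.*

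*ii) If $\dim X=\aleph_0$, the following are equivalent:*

- *a) $V$ is the infinity cone to a convex subset of $X$;*
- *b) $V$ is the union of an ascending sequence of closed finite-dimensional convex cones;*
- *c) $V$ is the union of an ascending sequence of linearly closed convex cones.*

*iii) If $\dim X$ is finite, then $V$ is the infinity cone to a convex subset of $X$ if and only if $V$ is closed.*

**Proof of Theorem 4.1.** *i)* Here $\operatorname{card}X=\max(\mathfrak c,\dim X)=\dim X$, so $V$ has at most $\dim X$ finite subsets. By (F2), the convex cones generated by these subsets form a directed cover of $V$. Apply Proposition 3.2.

*ii)* Assume a). Proposition 2.3 gives a directed cover $(V_n)_{n\ge1}$ of $V$. Put $W_1=V_1$, and let $W_{n+1}$ be a member of the cover containing $W_n$ and $V_{n+1}$. The sequence $(W_n)$ proves b). Clearly b) implies c).

Assume c), with cones $(W_n)$, and write $X$ as the union of an ascending sequence $(X_n)$ of finite-dimensional subspaces. The convex cones $W_n\cap X_n$ are finite-dimensional and linearly closed, hence closed. They increase and their union is $V$, so Proposition 3.2 yields a).

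*iii)* Necessity is Lemma 2.1. For sufficiency take $C=V$. We have $V\subset\mathcal I(V)$; and if $x+\mathbb R_+v\subset V$, then $v=\lim_{r\to+\infty}(x+rv)/r\in V$, as $V$ is closed. □

The theorem of Ernst and Volle is now proved. We finish by showing that $\mathfrak c$ is the exact threshold in *i)*. For this we use Bernstein's theorem [5, Theorem 5.3]: *there is a subset of $\mathbb R$ such that both it and its complement meet every uncountable closed subset of $\mathbb R$.*

**Proposition 4.2.** *If $\aleph_0\le\dim X<\mathfrak c$, then $X$ contains a finite-dimensional convex cone which is not the infinity cone to any convex subset of $X$. Consequently, the statement "every convex cone in a real vector space of uncountable dimension is an infinity cone" is equivalent to CH.*

**Proof of Proposition 4.2.** Of the two complementary sets in Bernstein's theorem, at least one has cardinal number $\mathfrak c$; call it $S$. Every closed subset of $\mathbb R$ contained in $S$ misses the complement of $S$, and is therefore countable.

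Identify $\mathbb R^3$ with a subspace of $X$, put $p(s)=(1,s,s^2)$, and let $V$ be the convex cone generated by $p(S)$. If $p(s)=\sum_i\lambda_ip(s_i)$ with $\lambda_i>0$ and $s_i\in S$, then
$$\sum_i\lambda_i=1,\qquad \sum_i\lambda_i(s_i-s)^2=s^2-2s^2+s^2=0,$$
so $s\in S$. Thus $p^{-1}(V)=S$.

Suppose that $V$ is an infinity cone, and let $(V_j)_{j\in J}$ be the cover given by Proposition 2.3. The sets $p^{-1}(V_j)$ are closed in $\mathbb R$ and their union is $S$, so each of them is countable. Hence
$$\mathfrak c=\operatorname{card}S\le\aleph_0\cdot\operatorname{card}J=\dim X<\mathfrak c,$$
a contradiction.

Finally, CH implies the quoted statement by Theorem 4.1 *i)*. If CH fails, a space of dimension $\aleph_1<\mathfrak c$ contains a counterexample. □
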